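# FORECAST COMBINATION AT A GIVEN DATE UNDER ARBITRARY DEPENDENCE AND AN UNKNOWN BREAK

Claude

*Autonomous unpublished manuscript*

Recursive forecast combination needs no dependence condition, but its guarantees concern the loss summed over time. This paper bounds the expected loss at one given date $T$. For $K$ forecasts, bounded data, and a smooth strongly convex loss, a single rule has excess risk at most $Kn^{-1/2}T^{o(1)}$ whenever the last $n$ observations are stationary. The rule does not know $n$, and no mixing condition is imposed. For the square loss and weights that depend only on the past, matching lower bounds determine all attainable worst case guarantees, up to subpolynomial factors in $K$ and $T$. For the absolute loss, adaptation to the break date is impossible.

## 1. INTRODUCTION

This paper asks how well forecasts can be combined for one particular date when the dependence in the data is unrestricted and a break may have occurred at an unknown time. The criterion is the excess risk: the expected loss at date $T$ minus that of the best nonrandom combination for that date. Suppose that there are $K$ forecasts, that the data are bounded, and that the last $n$ observations are stationary. There are three contributions.

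1. For smooth strongly convex losses, we construct a rule whose excess risk is at most $Kn^{-1/2}T^{o(1)}$ for all $n$ at once.
2. For the square loss and $K\le\sqrt n$, we show that the order $K/\sqrt n$ is the price of adapting to $n$. If weights that depend only on the past beat a small multiple of $K/n$ on all i.i.d. data, they lose order $K/\sqrt n$ after some break. If $K>\sqrt n$, beating a small multiple of $n^{-1/2}$ costs a constant.
3. For the absolute loss, we show that no rule improves on a window of fixed length by more than a factor of order $\sqrt{\ln K}$.

The table gives the worst case orders for the square loss and $K\le\sqrt n$, ignoring factors $T^{o(1)}$. Its last entry is meant in the sense of point 2. Dependence and an unknown break are each almost free, but together they cost a factor $\sqrt n$.

| | $n$ known | $n$ unknown |
|---|---|---|
| Independent data | $K/n$ | $K/n$ |
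| Arbitrary dependence | $K/n$ | $K/\sqrt n$ |

Our starting point is Sancetta (2010). He observes that breaks and persistence can both invalidate the use of sample averages in place of expectations. He then shows that a recursive rule tracks time varying weights under a tail condition alone. His bounds are cumulative, as are those of Yang (2004). So are the faster rates obtained since by Giraud, Roueff, and Sanchez-Perez (2015), Baby and Wang (2021), and Li et al. (2026), and the bounds over every interval in Hazan and Seshadhri (2009) and Daniely, Gonen, and Shalev-Shwartz (2015). A cumulative bound does not protect the forecast made today. Example 1 shows that least squares can be inconsistent, in the worst case, at a given date even when there is no break.

The risk at a given date is the usual criterion for choosing an estimation window (Pesaran and Timmermann, 2007). Mazzetto and Upfal (2023) and Huang and Wang (2023) adapt to unknown change with independent data. Hanneke and Yang (2019) and Brock and Nagler (2026) treat drift under mixing conditions. Kuznetsov and Mohri (2020) avoid mixing, but their bounds concern conditional risk and contain a discrepancy term that need not vanish under stationarity.

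The closest work is Han, Jana, and Wu (2023). They convert a cumulative bound into a bound at the last date, under stationarity alone, by averaging over window lengths. Schneider and Vodrahalli (2024) use a similar average for individual sequences. The conversion requires that every observation used belongs to the stationary stretch. We remove this requirement and determine the cost of doing so.

Section 2 gives the algorithms and the main results. Section 3 treats the absolute loss and unbounded data, and it explains the limits of the results. The Appendix contains the proofs.

## 2. FORECAST COMBINATION AT A GIVEN DATE

Let $Z_t=(Y_t,X_t)$, $t=1,\dots,T$, where $Y_t$ is the target and $X_t$ holds $K\ge2$ individual forecasts. Write $\mathcal S^K$ for the unit simplex. Weights $\hat w_T$ are *predetermined* if they depend on the data only through $Z_1,\dots,Z_{T-1}$. They give the forecast $\hat P_T=\langle\hat w_T,X_T\rangle$. The excess risk of a forecast $\hat P_T$ is

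$$R_T:=\mathrm E\,l(Y_T,\hat P_T)-\min_{u\in\mathcal S^K}\mathrm E\,l(Y_T,\langle u,X_T\rangle).$$

A minimizer, which may change with $T$, is denoted by $u^*$.

**Condition 1.** $|Y_t|\le1$ and $|X_{tk}|\le1$ for all $t$ and $k$.

**Condition 2.** On $[-1,1]^2$, the loss $l(y,p)$ is twice continuously differentiable in $p$. Its derivatives in $p$ satisfy $|l'|\le1$ and $\mu\le l''\le1$ for some $\mu>0$.

The square loss and LinEx satisfy Condition 2 after rescaling. Throughout, $c$ and $C$ are positive absolute constants unless stated otherwise.

The data are *stationary on the last $n$ dates* if $(Z_{T-n+1},\dots,Z_{T-1})$ and $(Z_{T-n+2},\dots,Z_T)$ have the same law. This leaves the earlier observations unrestricted, including their dependence on the later ones. More generally, let $\Delta_n$ be the total variation distance from the law of $(Z_{T-n+1},\dots,Z_T)$ to the set of stationary laws. It is nondecreasing in $n$.

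**Example 1**

Take the square loss, $X_t=(1,-1)$, and $Y_t=\cos(\omega t+U)$, where $U$ is uniform on $[0,2\pi]$ and $\omega=3\pi/(2n)$. The data are stationary, and equal weights are optimal. Least squares on the last $n$ observations forecasts their mean $\bar Y$. Hence

$$R_T\ge-2\mathrm E\,Y_T\bar Y=-\frac1n\sum_{s=1}^n\cos(\omega s)\longrightarrow\frac2{3\pi}.$$

This includes the expanding window, $n=T-1$, although its cumulative excess loss is $O(\ln T)$.

### 2.1. Recursive Choice of the Weights

Fix a maximal memory $N=2^J\le T$, with $J\ge1$. A *record* is a sequence $z_i=(y_i,x_i)$, $0\le i<N$, that satisfies Condition 1. Write $l_i(w):=l(y_i,\langle w,x_i\rangle)$, and $L_I(w):=\sum_{i\in I}l_i(w)$ for an integer interval $I$. The estimate on the window $[s,i)$ is

$$v_{s,i}:=\arg\min_{w\in\mathcal S^K}\Big\{L_{[s,i)}(w)+\frac\mu2|w|_2^2\Big\}.$$

An interval $I$ is *$\lambda$-stable* if some $\bar u\in\mathcal S^K$, called a witness, satisfies

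$$L_{I'}(\bar u)\le\min_{w\in\mathcal S^K}L_{I'}(w)+\lambda\quad\text{for every interval }I'\subseteq I.\tag{1}$$

Singletons are stable, and so are subintervals of stable intervals.

A *block* is an interval $[k2^j,(k+1)2^j)\subseteq[0,N)$. A *$\lambda$-alarm* is a block that is not $\lambda$-stable although both its halves are. For a given $\lambda$, distinct alarms are disjoint, and every unstable block contains an alarm. For $i\ge1$, let $\nu(i)$ be the largest $j$ such that $2^j$ divides $i$.

The first algorithm keeps a probability $q_i$ on the starting points $s\le i$.

**Algorithm 1** (threshold $\lambda$)

For $i=0,\dots,N-1$:

- If $i=0$, or if some $\lambda$-alarm has the form $[a,i)$, *restart*: let $q_i$ be the point mass at $i$.
- Otherwise, set $q_i(i):=\pi_i:=\exp\{-4\mu\lambda(J-\nu(i))\}$ and, for $s<i$,
$$q_i(s):=(1-\pi_i)\frac{q_{i-1}(s)\exp\{-\mu l_{i-1}(v_{s,i-1})\}}{\sum_{r<i}q_{i-1}(r)\exp\{-\mu l_{i-1}(v_{r,i-1})\}}.$$
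- In either case, output $w_i^\lambda:=\sum_{s\le i}q_i(s)v_{s,i}$.

The second algorithm averages over thresholds and over the date at which the record begins.

**Algorithm 2**

- Set $\lambda_0:=2K\ln(2N)/\mu$, $A:=20J$, and $\lambda_m:=A^m\lambda_0$.
- Let $M$ be the smallest positive integer with $A^{M(M-1)/2}\ge N$.
- Let $\omega_0,\dots,\omega_M$ sum to one, with $\omega_m$ proportional to $A^{m(m-1)/2}$.
- Set $w_i(z_0,\dots,z_{i-1}):=\sum_{m=0}^M\omega_mw_i^{\lambda_m}$.
- Output $\hat w_T:=N^{-1}\sum_{i=0}^{N-1}w_i(Z_{T-i},\dots,Z_{T-1})$.

The weights $\hat w_T$ are predetermined and lie in $\mathcal S^K$. Computing them requires polynomially many convex programs of polynomial size, which we take to be solved exactly.

### 2.2. Motivation via Forgetting

Averaging over starting dates turns stationarity into a time average. The difficulty comes from the runs that began before the break. Their state at the break may be correlated with today's forecast error. We must therefore bound a cumulative loss in which the worst earlier history is chosen afresh *for each term of the sum*. A bound that holds for each history separately is not enough.

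Algorithm 1 forgets its history in two ways. On a stable block, the rates $\pi_i$ confine nearly all the probability to estimates close to the witness. After an alarm, all histories give the same output, because an alarm depends only on the data in its own block.

Each restart costs up to $\lambda_0$, and stationary dependent data can cause restarts indefinitely. Algorithm 2 recovers this cost. An alarm at threshold $\lambda_{m+1}$ shows that every constant combination does badly on some interval. The more sensitive copy, with threshold $\lambda_m$, gains on that interval. The coefficients $\omega_m$ are chosen so that the gains of each copy pay for the restarts of the next.

Several ingredients are borrowed. The update of $q_i$ follows Herbster and Warmuth (1998) and Hazan and Seshadhri (2009). Condition (1) is a homogeneity test in the spirit of Lepski (1990) and Mercurio and Spokoiny (2004). Luo, Wei, and Zheng (2018) pay for restarts with gains over the benchmark, and Kapralov and Panigrahy (2011) use stakes that grow rapidly from a negligible level. Here these devices are arranged to make the output nearly independent of the remote past.

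### 2.3. Theoretical Performance

For $N\ge2$, define

$$\varphi(N):=(\log_2N)^3\exp\Big\{\sqrt{\tfrac12\ln N\,\ln(20\log_2N)}\Big\}=N^{o(1)}.$$

**THEOREM 1.** *Under Conditions 1 and 2, whatever the joint law of the data, Algorithm 2 satisfies*

$$R_T\le C\min_{1\le n\le N}\Big\{\frac{K\varphi(N)}{\mu\sqrt n}+\Delta_n\Big\}\tag{2}$$

*and*

$$R_T\le\frac{4K\ln(2N)}{\mu N}+4\Delta_N.\tag{3}$$

Take $N$ to be the largest power of two not exceeding $T$. If there is no break, the excess risk is $O(K\ln T/T)$. If only the last $n$ dates are stationary, it is at most $Kn^{-1/2}T^{o(1)}$.

The slow term can be scaled by the predictability of the optimal combination's error.

**COROLLARY 1.** *Suppose in Theorem 1 that $\Delta_n=0$ for some $n\le N$. Let $\rho$ be the $L_2$ norm of $\mathrm E[l'(Y_T,\langle u^*,X_T\rangle)\mid Z_1,\dots,Z_{T-1},X_T]$. Then*

$$R_T\le\frac C{\mu^2}\Big\{\rho\,\frac{K\varphi(N)}{\sqrt n}+\frac{K^2\varphi(N)^2}n\Big\}.$$

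For the converse, set $\psi(n):=\min\{K/n,\ n^{-1/2}\}$. Up to a factor of order $\sqrt{\ln K}$, this is the optimal rate for convex combination from $n$ i.i.d. observations (Tsybakov, 2003).

**THEOREM 2.** *Let $l(y,p)=(y-p)^2$, $1\le n\le T$, $0<\rho\le1/2$, and $c_0=10^{-4}$. Suppose that a rule, possibly randomized, satisfies one of the following.*

*(a) It uses predetermined weights in $\mathbb R^K$, and $R_T\le c_0\psi(n)$ under every i.i.d. law satisfying Condition 1.*

*(b) Its forecast is any function of $Z_1,\dots,Z_{T-1},X_T$, and $R_T\le c_0\psi(n)^2$ under every stationary law satisfying Condition 1.*

*Then $n<T$, and there is a law satisfying Condition 1 under which the last $n$ observations are i.i.d.,*

$$\big|\mathrm E[Y_T-\langle u^*,X_T\rangle\mid Z_1,\dots,Z_{T-1},X_T]\big|\le\rho,\quad\text{and}\quad R_T\ge\frac\rho{24}\min\Big\{1,\frac K{\sqrt n}\Big\}.$$

Thus the first term in Corollary 1 has the right order in $\rho$, $K$, and $n$. The two theorems also describe every attainable tradeoff between short and long stationary stretches. For a given rule, let $\bar R(n)$ be the supremum of $R_T$ over the laws that satisfy Condition 1 and $\Delta_n=0$. Define

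$$e_N(n):=\begin{cases}\min\{1,K/\sqrt n\},&n<N,\\ \psi(N),&n\ge N.\end{cases}$$

**COROLLARY 2.** *Consider the square loss and rules with predetermined weights.*

*(i) For every rule there is $N\in\{1,\dots,T\}$ such that $\bar R(n)\ge c\,e_N(n)$ for all $n\le T$.*

*(ii) For every $N\in\{1,\dots,T\}$ there is a rule with weights in $\mathcal S^K$ such that $\bar R(n)\le C[\varphi(2N)+\sqrt{\ln K}]\,e_N(n)$ for all $n\le T$.*

Up to these factors, the only choice left to the forecaster is the memory $N$. The i.i.d. rate is available at that one scale, and shorter stationary stretches pay a factor $\sqrt n$.

## 3. DISCUSSION

We examine the two conditions, separate the roles of dependence and breaks, and give an application to portfolios.

### 3.1. Remarks on Condition 2

Curvature forces two combinations that both fit a window well to make similar forecasts on it. For cumulative bounds, convexity is enough (Sancetta, 2010, Sect. 3.1). For bounds at a given date, it is not.

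**THEOREM 3.** *Let $l(y,p)=|y-p|$ and $n\le T$. Consider any forecast, possibly randomized, based on $Z_1,\dots,Z_{T-1},X_T$. Suppose that $R_T\le1/(32\sqrt n)$ under every i.i.d. law satisfying Condition 1. Then $R_T\ge1/8$ under some law that satisfies Condition 1 and whose last $n$ observations are i.i.d.*

For comparison, the exponentiated gradient rule has cumulative excess loss at most $\sqrt{2n\ln K}$ over $n$ periods, for any convex loss with Lipschitz constant one. This is Theorem 2.2 of Cesa-Bianchi and Lugosi (2006), applied to the linearized losses. By Lemma A.6 and convexity, its average over the window lengths $0,\dots,n-1$ satisfies

$$R_T\le\sqrt{2\ln K/n}\quad\text{whenever }\Delta_n=0.\tag{4}$$

By Theorem 3, a rule that guarantees less than $1/8$ on stretches of length $n$ cannot improve on (4) by more than a factor of order $\sqrt{\ln K}$, however long the i.i.d. sample.

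### 3.2. Remarks on Condition 1

For the square loss, boundedness can be replaced by the tail condition of Sancetta (2010). It is needed only at date $T$.

**COROLLARY 3.** *Let $l(y,p)=(y-p)^2$. Suppose that $\Pr(|Y_T|>x)$ and each $\Pr(|X_{Tk}|>x)$ are at most $c_1\exp\{-c_2x^{c_3}\}$, where $c_1\ge1$ and $c_2,c_3>0$. Set*

$$b:=\max\big\{1,\,[c_2^{-1}\ln(c_1(K+1)^2T^2)]^{1/c_3}\big\}.$$

*Truncate all observations at $\pm b$, divide them by $b$, and run Algorithm 2 with the loss $(y-p)^2/4$. Applied to the untruncated forecasts, the resulting weights satisfy*

$$R_T\le Cb^2\min_{1\le n\le N}\{K\varphi(N)/\sqrt n+\Delta_n\},$$

*where $C$ depends only on $c_1,c_2,c_3$.*

Because the weights sum to one, the mean of the $K$ forecasts can first be subtracted from $Y_t$ and $X_t$. Stationarity and the tail condition then concern the forecast errors only, so common trends are allowed. The term $\Delta_n$ also covers gradual change.

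**Example 2**

Let $Y_t=\langle u_t,X_t\rangle+\xi_t+\epsilon_t$. Here $(X_t,\xi_t)$ is any stationary process with entries in $[-1,1]$, and the $\epsilon_t$ are i.i.d. standard normal and independent of it. Suppose the $u_t$ are nonrandom and $|u_t-u_{t-1}|_1\le1/T$. Freezing the weights at $u_T$ and using Pinsker's inequality gives $\Delta_n\le n^{3/2}/(2T)$. For fixed $K$, the choice $n\approx\sqrt T$ yields $R_T\le T^{-1/4+o(1)}$. We do not claim that this exponent is optimal.

### 3.3. Remarks on the Results

With $n$ known, (3) shows that arbitrary dependence costs at most a logarithm. The next result, a nested holdout argument, shows the same for an unknown break with independent data. It is included so that all entries of the table in the Introduction rest on the same conditions.

**PROPOSITION 1.** *Under Conditions 1 and 2, for $T\ge2$, there is a rule with predetermined weights such that $R_T\le CK\ln T/(\mu n)$ whenever the last $n$ observations are i.i.d. and independent of the earlier ones.*

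The number of forecasts that can be combined also changes. With $n$ known, (4) gives consistency if $\ln K=o(n)$. A rule as in Theorem 2 needs $K=o(\sqrt n)$.

The law in Theorem 2 is unfavorable in a specific way. The weights that were optimal before the break are correlated with the forecast errors at date $T$, so the law is tailored to that date. Such laws cannot be excluded when no dependence condition is imposed, but we do not suggest that they are typical. The theorem shows that a faster adaptive rate requires some further assumption.

### 3.4. Related Application: Portfolios

Let $r_t\in[1/2,3/2]^K$ be relative returns. Put $X_{tk}=2(r_{tk}-1)$ and $l(p)=-\ln(1+p/2)$, so that Condition 2 holds with $\mu=1/9$. If returns are stationary on the last $n$ dates, Theorem 1 gives

$$\mathrm E\ln\langle\hat w_T,r_T\rangle\ge\max_{u\in\mathcal S^K}\mathrm E\ln\langle u,r_T\rangle-Kn^{-1/2}T^{o(1)}.$$

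This bounds the expected growth in the coming period, whereas universal portfolio bounds concern accumulated wealth.

### 3.5. Further Remarks

The constants in the algorithms were chosen to keep the proofs short. They are too conservative for samples of ordinary size. We do not know whether $\varphi(N)$ can be replaced by a power of $\ln N$. We also leave open the optimal rate when the data after the break are arbitrarily dependent among themselves but independent of the data before it. Theorem 1 covers that case, but Theorem 2 does not.

## APPENDIX: Proofs

### A.1. Proofs of Theorems and Corollaries

The upper bounds rest on the lemmas of Section A.2.

**Proof of Theorem 1.** First let $n\le N$ be a power of two, and put

$$\bar P:=\frac1n\sum_{k=0}^{n-1}\langle w_k(Z_{T-k},\dots,Z_{T-1}),X_T\rangle.$$

Apply Lemma A.6 to $f_k=l_k(w_k)-l_k(u^*)\in[-2,2]$. By Lemma A.3 and convexity,

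$$\mathrm E\,l(Y_T,\bar P)-\mathrm E\,l(Y_T,\langle u^*,X_T\rangle)\le2\lambda_0/n+4\Delta_n.\tag{A.1}$$

For $n=N$ we have $\bar P=\hat P_T$, which proves (3).

For $n<N$, write each index in the definition of $\hat w_T$ as $i=a+k$, where $a$ is a multiple of $n$ and $0\le k<n$. In the corresponding record, $Z_{T-k}$ opens the block $[a,a+n)$. Each $k$ occurs $N/n$ times. With $r_k$ as in Lemma A.5,

$$|\hat P_T-\bar P|\le\frac1n\sum_{k=0}^{n-1}r_k(Z_{T-k},\dots,Z_T).\tag{A.2}$$

That lemma and the Cauchy–Schwarz inequality give $\sum_kr_k\le\Gamma\sqrt n$ on every sequence, where $\Gamma\le CK\varphi(N)/\mu$. Lemma A.6 then gives $\mathrm E|\hat P_T-\bar P|\le\Gamma/\sqrt n+2\Delta_n$. Since $|l'|\le1$,

$$R_T\le2\lambda_0/n+\Gamma/\sqrt n+6\Delta_n.$$

For general $n$, use the largest power of two not exceeding $n$ and the monotonicity of $\Delta_n$. ■

**Proof of Corollary 1.** Again we may take $n$ to be a power of two. Put $P^*=\langle u^*,X_T\rangle$, $\alpha=\|\bar P-P^*\|_2$, $\beta=\|\hat P_T-\bar P\|_2$, and $\epsilon=2\lambda_0/n$. By (A.2), Jensen's inequality, and Lemma A.6 applied to $r_k^2$, we have $\beta\le\Gamma/\sqrt n$.

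All three forecasts are functions of $Z_1,\dots,Z_{T-1},X_T$. Hence strong convexity and (A.1) give $\mu\alpha^2/2-\rho\alpha\le\epsilon$, so $\alpha\le2\rho/\mu+\sqrt{2\epsilon/\mu}$. Since $l''\le1$,

$$\mathrm E\,l(Y_T,\hat P_T)-\mathrm E\,l(Y_T,\bar P)\le\mathrm E[l'(Y_T,\bar P)(\hat P_T-\bar P)]+\frac{\beta^2}2\le(\rho+\alpha)\beta+\frac{\beta^2}2.$$

Adding (A.1) gives $R_T\le3\rho\beta/\mu+\beta^2+2\epsilon/\mu$. ■

**Proof of Theorem 2.** Set $d=\min\{\lfloor K/2\rfloor,\lfloor\sqrt n\rfloor\}$ and $\delta=1/(8\sqrt n)$. Then $\delta d\le1/8$ and $d\ge\min\{K,\sqrt n\}/3$, so $\psi(n)\le3d/n$.

All observations will have $Y\in\{-1,1\}$ and $X=(x,-x,0,\dots,0)$ with $x\in\{-1,1\}^d$. For $s\in\{-1,1\}^d$, let $F_s$ be the law under which $x$ is uniform and $\mathrm E[Y\mid x]=\delta\langle s,x\rangle$. This conditional mean is the forecast of the weights $u(s)\in\mathcal S^K$ whose entries $j$ and $d+j$ are $1/(2d)\pm\delta s_j/2$.

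*Step 1: a direction that the recent data do not reveal.* Let $S$ be uniform on $\{-1,1\}^d$. Given $S$, let $O$ consist of $n-1$ independent draws from $F_S$. A sign with mean $p$ has relative entropy at most $p^2$ with respect to a fair sign. The mutual information therefore satisfies $I(S;O)\le n\delta^2d=d/64$.

We use the inequality of Marton (1986): a law on $\{-1,1\}^d$ with relative entropy $D$ with respect to the uniform law can be coupled with it so that the expected Hamming distance is at most $\sqrt{dD/2}$. Apply this to the law of $S$ given each value of $O$, and use Jensen's inequality. We obtain a uniform vector $V$, *independent of $O$*, whose expected Hamming distance from $S$ is at most $d/8$. Thus

$$\mathrm E\langle S,V\rangle\ge3d/4.\tag{A.3}$$

Let $\varepsilon$ be an independent fair sign. Place $O$ at dates $T-n+1,\dots,T-1$, and set $x_T=\varepsilon V$. (Lattimore, 2023, also obtains a lower bound by aligning a regressor with the estimation error.)

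*Step 2: the earlier data.* We choose them so that the rule's forecast satisfies

$$\mathrm E(\hat P_T-\delta\langle S,x_T\rangle)^2\le\delta^2d^2/16=d^2/(1024n).\tag{A.4}$$

In case (a), draw the earlier observations independently from $F_S$, given all the preceding variables. Given $S$, the observations $Z_1,\dots,Z_{T-1}$ are then i.i.d. The forecast is $\langle\hat\theta,x_T\rangle$ for a predetermined $\hat\theta\in\mathbb R^d$. Under the i.i.d. law $F_s$, the rule's excess risk is $\mathrm E[|\hat\theta-\delta s|_2^2\mid S=s]$. Since $|x_T|_2^2=d$, the left side of (A.4) is at most $dc_0\psi(n)\le3c_0d^2/n$.

In case (b), call a *cycle* the observations $O$ followed by one observation with regressor $\varepsilon V$ and conditional target mean $\delta\langle S,\varepsilon V\rangle$. Given $S=s$, concatenate independent cycles and shift them by a uniform random phase. This process is stationary, and $u(s)$ gives the conditional mean of each target given the past and the current forecasts. Its excess risk is therefore $\mathrm E(\hat P_T-\delta\langle s,x_T\rangle)^2$. With probability $1/n$, date $T$ ends a cycle. Generate the earlier data conditionally on this event. The left side of (A.4) is then at most $nc_0\psi(n)^2\le9c_0d^2/n$.

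In both cases (A.4) holds. With (A.3), it gives

$$\mathrm E\,\varepsilon\hat P_T\ge\delta\,\mathrm E\langle S,V\rangle-\delta d/4\ge\delta d/2.\tag{A.5}$$

Since $\varepsilon$ is independent of $(O,x_T)$, this is impossible when $n=T$.

*Step 3: the break.* Draw $S'$ from the conditional law of $S$ given $O$, independently of everything else given $O$. Then $(O,S')$ has the law of $(O,S)$. Moreover, $(x_T,\varepsilon)$ is uniform and independent of $(O,S')$.

Put $P'=\delta\langle S',x_T\rangle$. Given all these variables, let $Y_T$ be a sign with mean $P'-\rho\varepsilon$. Its mean given $(O,S',x_T)$ is $P'$. So, given $S'=s'$, the last $n$ observations are i.i.d. from $F_{s'}$, the weights $u(s')$ are optimal, and their error has conditional mean at most $\rho$ in absolute value. Because $\mathrm E\,\varepsilon P'=0$,

$$\mathrm E[(Y_T-\hat P_T)^2-(Y_T-P')^2]=\mathrm E(\hat P_T-P')^2+2\rho\,\mathrm E\,\varepsilon\hat P_T\ge\rho\delta d.$$

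Hence $R_T\ge\rho\delta d$ under the conditional law given $S'=s'$ for some $s'$. Finally, $\delta d\ge\min\{1,K/\sqrt n\}/24$. ■

**Proof of Corollary 2.** For (i), let $N$ be the smallest $n$ for which hypothesis (a) of Theorem 2 fails. It fails at $n=T$, so $N$ exists. For $n<N$, apply the theorem with $\rho=1/2$. For $n\ge N$, i.i.d. laws have $\Delta_n=0$, so $\bar R(n)\ge c_0\psi(N)$.

For (ii), note that weights in $\mathcal S^K$ always give $R_T\le4$. If $K>\sqrt N$, then $e_N(n)=1$ for $n<N$, and (4) with window $N$ suffices. Otherwise, use Algorithm 2 with memory $N'$, the largest power of two not exceeding $N$. Apply (2) for $n<N'$ and (3) for $n\ge N'$. In the latter range, $K/N'\le2K/N\le2e_N(n)$. ■

**Proof of Theorem 3.** Use the construction in case (a) of Theorem 2, with $d=1$ and $\rho=1/2$. Truncating the forecast at $\pm1$ cannot increase its loss. We may therefore assume that $|\hat P_T|\le1$, in which case the loss is $1-Y_T\hat P_T$.

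For $d=1$, the sign $x_T=\varepsilon V$ is independent of $S$ and of the past. Given $S$, the rule's input thus has the same law as under i.i.d. sampling from $F_S$, for which the best forecast is $Sx_T$. The hypothesis gives $\delta\,\mathrm E(1-Sx_T\hat P_T)\le\delta/4$. Since $\Pr(S\ne V)\le1/8$,

$$\mathrm E\,\varepsilon\hat P_T=\mathrm E\,Vx_T\hat P_T\ge3/4-1/4=1/2.$$

Under the law of Step 3, the excess loss over the zero forecast is

$$-\mathrm E\,Y_T\hat P_T=\tfrac12\mathrm E\,\varepsilon\hat P_T-\mathrm E\,P'\hat P_T\ge1/4-\delta\ge1/8.$$

The zero forecast is a convex combination. Conditioning on a suitable value of $S'$ completes the proof. ■

**Proof of Corollary 3.** Truncation preserves stationarity and does not increase total variation distance. Theorem 1 therefore gives the stated bound for the truncated data.

Let $\zeta$ be the largest absolute entry of $Z_T$. For any weights in $\mathcal S^K$, the truncated and untruncated losses differ by at most $4\zeta^2I\{\zeta>b\}$. We have $\mathrm E\zeta^4\le C(K+1)$ and $\Pr(\zeta>b)\le1/((K+1)T^2)$. By the Cauchy–Schwarz inequality, the expected difference is at most $C/T$, which the bound absorbs. ■

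**Proof of Proposition 1.** For $2^{j+1}\le T$, let $B_j=\{T-2^{j+1}+1,\dots,T-2^j\}$. Starting from equal weights, define $g_j$ from $g_{j+1}$ in decreasing order of $j$. On $B_j$, combine two experts by exponential weights with rate $\mu$. The first is $g_{j+1}$, with prior probability $1-1/T$. The second is the estimate of Lemma A.1 started at the beginning of $B_j$. Let $g_j$ be the average of the combination weights used on $B_j$, and output $g_0$.

By concavity of $e^{-\mu l}$, the cumulative loss on $B_j$ exceeds that of the first expert by at most $2/(\mu T)$, and that of the second by at most $\ln T/\mu$. Let $\mathcal E(w)$ be the excess risk at date $T$ of fixed weights $w$. If $2^{j+1}\le n$, independence, convexity, and Lemma A.1 give

$$\mathrm E\,\mathcal E(g_j)\le\min\Big\{\mathrm E\,\mathcal E(g_{j+1})+\frac2{\mu T2^j},\ \frac{CK\ln T}{\mu2^j}\Big\}.$$

Use the second bound at the largest such $j$, where $2^j>n/4$, and the first bound at every smaller $j$. The result follows from $R_T=\mathrm E\,\mathcal E(g_0)$. The case $n=1$ is trivial. ■

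### A.2. Technical Lemmas

Conditions 1 and 2 hold throughout, and $\lambda\ge\lambda_0$. Lemmas A.1–A.5 are deterministic. Put $H:=\mu/2+K\ln(2N)/(2\mu)$. The definitions give

$$H+1/\mu\le\lambda_0,\qquad e^{-\mu\lambda}\le(2N)^{-4},\qquad\prod_{i=1}^{N-1}(1-\pi_i)\ge e^{-1}.\tag{A.6}$$

Let $G_{s,i}:=I+\sum_{r=s}^ix_rx_r'$ and $h_{s,i}:=x_i'G_{s,i}^{-1}x_i$. Then $h_{s,i}=1-\det G_{s,i-1}/\det G_{s,i}\le\ln(\det G_{s,i}/\det G_{s,i-1})$. Since $\operatorname{tr}G_{s,i}\le K(1+N)$,

$$\sum_{i\ge s}h_{s,i}\le K\ln(2N)=\mu\lambda_0/2.\tag{A.7}$$

The first part of the next lemma is a standard bound (cf. Hazan, Agarwal, and Kale, 2007).

**LEMMA A.1.** *For $s\le a\le i$ and $u\in\mathcal S^K$,*

$$\sum_{r=s}^{i-1}l_r(v_{s,r})\le L_{[s,i)}(u)+H,\qquad\sum_{r=a}^{i-1}l_r(v_{s,r})\ge L_{[a,i)}(v_{s,i}).$$

**Proof.** Let $Q_r(w)=L_{[s,r)}(w)+\mu|w|_2^2/2$, with minimum $Q_r^*$ over $\mathcal S^K$. The Hessian of $Q_{r+1}$ is at least $\mu G_{s,r}$. By the first-order condition for $v=v_{s,r}$, every $w\in\mathcal S^K$ satisfies

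$$Q_{r+1}(w)\ge Q_r^*+l_r(v)-|\langle x_r,w-v\rangle|+\frac\mu2(w-v)'G_{s,r}(w-v)\ge Q_r^*+l_r(v)-\frac{h_{s,r}}{2\mu}.$$

Minimize over $w$, sum over $r$, and use (A.7). This gives the first inequality.

For the second, $Q_{r+1}^*\le Q_r^*+l_r(v_{s,r})$, so its left side is at least $Q_i^*-Q_a^*$. Also $Q_i^*=Q_a(v_{s,i})+L_{[a,i)}(v_{s,i})\ge Q_a^*+L_{[a,i)}(v_{s,i})$. ■

**LEMMA A.2.** *Suppose Algorithm 1 restarts $r$ times in $(0,n)$, and $u_0,\dots,u_{n-1}\in\mathcal S^K$ changes value $k$ times. Then*

$$\sum_{i<n}[l_i(w_i^\lambda)-l_i(u_i)]\le(r+1)\lambda_0+5J\lambda k.$$

**Proof.** Since $\mu(l')^2\le l''$, the function $e^{-\mu l_i}$ is concave. Hence

$$e^{-\mu l_i(w_i^\lambda)}\ge\sum_sq_i(s)e^{-\mu l_i(v_{s,i})}.$$

Multiply these inequalities over a stretch between consecutive restarts. The product on the right is the expectation of $\exp\{-\mu\sum_il_i(v_{s_i,i})\}$ over a random path. This path begins at the restart, jumps to $s_i=i$ with probability $\pi_i$, and otherwise keeps $s_i=s_{i-1}$.

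Retain only the path that jumps exactly when $u_i$ changes. By Lemma A.1 and (A.6), the excess loss on the stretch is at most $H+1/\mu\le\lambda_0$, plus $H+4J\lambda\le5J\lambda$ for each change. Sum over the $r+1$ stretches. ■

**LEMMA A.3.** *For every power of two $n\le N$ and every $u\in\mathcal S^K$,*

$$\sum_{i<n}[l_i(w_i)-l_i(u)]\le2\lambda_0.$$

**Proof.** Let $k_m$ count the $\lambda_m$-alarms contained in $[0,n)$. Each $\lambda_{m+1}$-alarm contains an interval on which some weight vector beats $u$ by more than $\lambda_{m+1}$. Replace $u$ by that vector on that interval. The alarms are disjoint, and the resulting sequence changes at most $2k_{m+1}$ times. By Lemma A.2,

$$\sum_{i<n}[l_i(w_i^{\lambda_m})-l_i(u)]\le(k_m+1)\lambda_0-(\lambda_{m+1}-10J\lambda_m)k_{m+1}\le\lambda_0(1+k_m-A^mk_{m+1}).$$

Multiply by $\omega_m$ and sum over $m$. Because $\omega_{m+1}=A^m\omega_m$, the sum telescopes and is at most $\lambda_0(1+\omega_0k_0)$. Finally, $\omega_0\le1/N$, $k_0\le N$, and the loss is convex. ■

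**LEMMA A.4.** *Let $B=[a,a+2^j)$ be a $\lambda$-stable block with witness $\bar u$. Whatever the observations before $a$, for $i\in B$,*

$$\langle w_i^\lambda-\bar u,x_i\rangle^2\le b_i:=34J\lambda h_{a,i}/\mu+1/N.$$

*The $b_i$ depend only on the observations in $B$, and $\sum_{i\in B}b_i\le18J\lambda\lambda_0$.*

**Proof.** A block whose right endpoint lies strictly between $a$ and $a+2^j$ is contained in $B$, and so is stable. Thus there is no restart at such a point. With $\bar\pi=\exp\{-4\mu\lambda(J-j)\}$,

$$q_a(a)\ge\bar\pi,\qquad\pi_i\le\bar\pi e^{-4\mu\lambda}\quad(a<i<a+2^j).$$

Write $q_i(s)=W_i(s)/W_i$, where $W_a=1$, $W_a(s)=q_a(s)$, and

$$W_{i+1}=\sum_{s\le i}W_i(s)\exp\{-\mu[l_i(v_{s,i})-l_i(\bar u)]\}.$$

Thus $W_s(s)=\pi_sW_s$ for $s>a$. At each step, an existing $W_i(s)$ is multiplied by the displayed exponential and by $1-\pi_{i+1}$.

For $s\le a$, put $D_{s,i}=L_{[a,i)}(v_{s,i})-L_{[a,i)}(\bar u)$, which is at least $-\lambda$ by (1). The second part of Lemma A.1, together with (1), gives

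$$W_i(s)\le q_a(s)e^{-\mu D_{s,i}}\quad(s\le a),\qquad W_i(s)\le\bar\pi e^{-3\mu\lambda}W_s\quad(a<s\le i).$$

Hence $W^*=\max_{i\in B}W_i$ satisfies $W^*\le e^{\mu\lambda}+Ne^{-3\mu\lambda}W^*$, and so $W^*\le2e^{\mu\lambda}$. The first part of Lemma A.1 and (A.6) give

$$W_i\ge W_i(a)\ge\bar\pi e^{-1-\mu H}\ge\bar\pi e^{-\mu\lambda}.$$

It follows that $q_i$ gives probability at most $2Ne^{-\mu\lambda}$ to the starting points $s>a$. It gives probability at most $e^{-\mu\lambda}$ to those $s\le a$ with $D_{s,i}>(4J+2)\lambda$. By (A.6), these exceptional starting points have total probability at most $1/(4N)$.

For any other $s$, put $v=v_{s,i}$. Strong convexity and (1) yield

$$-\lambda\le L_{[a,i)}\Big(\frac{v+\bar u}2\Big)-L_{[a,i)}(\bar u)\le\frac{D_{s,i}}2-\frac\mu8\sum_{r=a}^{i-1}\langle v-\bar u,x_r\rangle^2.$$

The sum is therefore at most $32J\lambda/\mu$. Since $|v-\bar u|_2^2\le2$ and $\langle v-\bar u,x_i\rangle^2\le4$, we get $(v-\bar u)'G_{a,i}(v-\bar u)\le34J\lambda/\mu$. By the Cauchy–Schwarz inequality, $\langle v-\bar u,x_i\rangle^2\le34J\lambda h_{a,i}/\mu$.

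Average over $q_i$, using Jensen's inequality and bounding the exceptional terms by 4. The bound on $\sum b_i$ follows from (A.7). ■

**LEMMA A.5.** *Let $n=2^j<N$. For $0\le k<n$, define*

$$r_k(z_0,\dots,z_k):=\sup\big|\langle w_{a+k}(\tilde z,z_0,\dots,z_{k-1})-w_k(z_0,\dots,z_{k-1}),\,x_k\rangle\big|,$$

*where the supremum is over $a\in\{0,n,\dots,N-n\}$ and all histories $\tilde z$ of length $a$. For every $z_0,\dots,z_{n-1}$,*

$$\sum_{k<n}r_k^2\le\Gamma^2:=72J^2A^M\lambda_0^2.$$

*Moreover, $\Gamma\le CK\varphi(N)/\mu$.*

**Proof.** Fix $\lambda=\lambda_m$, and compare the runs of Algorithm 1 with and without the history. Let $\tau$ be the smallest right endpoint of a $\lambda$-alarm of $z_0,\dots,z_{n-1}$, or $\tau=n$ if there is none. It does not depend on the history.

For $0<k<n$, we have $\nu(a+k)=\nu(k)$, and every block with right endpoint $a+k$ lies in $[a,a+n)$. The two runs therefore have the same rates and the same restarts at these positions. If $\tau<n$, both restart at position $\tau$, and their outputs agree for $\tau\le k<n$.

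The binary expansion of $\tau-1$ partitions $[0,\tau-1)$ into at most $j$ blocks. None contains an alarm, so all are stable. With the singleton $\{\tau-1\}$, they partition $[0,\tau)$ into at most $J$ stable blocks. On each one, Lemma A.4 applies to both runs with the same witness and the same $b_k$.

The squared difference between the two forecasts is thus at most $4b_k$ for $k<\tau$, and zero afterward. These bounds do not depend on the history, and they sum to at most $72J^2\lambda_m\lambda_0$. Averaging over $m$ with Jensen's inequality proves the first claim.

By minimality, $M\le2+\sqrt{2\ln N/\ln A}$. Hence $A^{M/2}\le A\exp\{\sqrt{\ln N\ln A/2}\}$, and the second claim follows. ■

Each $r_k$ is the supremum of a Borel function over some of its arguments. It is therefore universally measurable, and its expectations are well defined.

The last lemma is the averaging argument of Han et al. (2023).

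**LEMMA A.6.** *Let $f_0,\dots,f_{n-1}$ be universally measurable, with values in an interval of length $D$. Suppose that $\sum_{k<n}f_k(z_0,\dots,z_k)\le\Lambda$ for every sequence satisfying Condition 1. Then*

$$\frac1n\sum_{k<n}\mathrm E\,f_k(Z_{T-k},\dots,Z_T)\le\frac\Lambda n+D\Delta_n.$$

**Proof.** Under a stationary law, $(Z_{T-k},\dots,Z_T)$ is distributed as $(Z_{T-n+1},\dots,Z_{T-n+1+k})$. After this substitution, all terms are evaluated along one sequence, so their average is at most $\Lambda/n$.

For a general law, the left side is the expectation of a function of the last $n$ observations whose range has length at most $D$. Compare with stationary laws at distance arbitrarily close to $\Delta_n$. By truncation, these laws may be taken to satisfy Condition 1. ■
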